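# Convergence rates under approximate source conditions—a proof by one scalar inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hein and Hofmann (2009) obtained convergence rates in the Bregman distance for Tikhonov regularization of nonlinear ill-posed equations in Banach spaces. Their setting has a residual exponent $1<p<\infty$, an *a priori* parameter choice and a forward operator of nonlinearity degree $(c_1,c_2)$ with $c_1>0$ and $c_1+c_2\leqslant 1$. The rates are governed by a distance function that tends to zero and measures the violation of a source condition. We give a short proof of both of their main theorems, the general one and the one for $q$-coercive Bregman distances, with the same rates, the same parameter choices and no additional hypotheses. A single number $t\geqslant 1$ controls both the residual and the error, and it satisfies $t\leqslant Bt^\theta$ with $\theta<1$. No use is made of Young's inequality, convex conjugates or an intermediate variational source condition.

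## 1. Introduction

The *method of approximate source conditions* replaces a source condition by a *distance function* $d(R)$, which records how well the condition can be met by source elements of norm at most $R$. It goes back to an idea of Baumeister [1]. Hofmann [11] developed it for linear problems in Hilbert spaces, and Hein [9] carried it over to Banach spaces. For nonlinear problems with a residual exponent $p>1$, the basic results are theorems 4.3 and 4.6 of Hein and Hofmann [10]. Their proof applies Young's inequality up to four times to reach an error bound with three terms, which are then balanced in two stages.

Later work arrives at such rates through the *variational inequalities* introduced in [12]. Flemming and Hofmann [7] studied approximate variational inequalities, which again lead to a three-term bound. Boţ and Hofmann [2], under a different nonlinearity condition, converted the distance function into a variational inequality with an index function $\varphi$ and used a generalized Young inequality (see also [5, 6, 8] for general index functions). Hofmann and Mathé [14] showed by an elementary argument that a concave $\varphi$ gives the rate $\varphi(\delta)$ for the choice $\alpha=\delta^p/\varphi(\delta)$. Deriving a variational inequality and then following [14] is the shortest earlier route to the results of [10] that we know. The concise analysis in [13] concerns linear operators and a Bregman distance with a different base point, so it does not cover these results.

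In this paper we bypass both the variational inequality and the three-term bound. We consider an operator equation

$$F(u)=v \tag{1.1}$$

with $F:\mathcal D(F)\subseteq U\to V$ acting between Banach spaces, and *noisy data* $v^\delta\in V$ such that

$$\|v^\delta-v\|\leqslant\delta . \tag{1.2}$$

A *regularized solution* $u_\alpha^\delta$ is any minimizer of

$$T_\alpha(u):=\|F(u)-v^\delta\|^p+\alpha\,\Omega(u),\qquad \alpha>0,\quad 1<p<\infty, \tag{1.3}$$

over $\mathcal D:=\{u\in\mathcal D(F):\Omega(u)<\infty\}$.

The idea is to estimate the dual pairing $\langle\xi,u_\alpha^\delta-u^\dagger\rangle$ *in terms of itself*, where $\xi$ is a subgradient of $\Omega$ at the solution $u^\dagger$. The minimizing property bounds the residual and the error by this pairing. The approximate source condition bounds the pairing by the residual and the error. The composition of these two bounds is sublinear, and this suffices.

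Each of the two bounds is known: the first is the usual starting point of rate proofs [3, 4, 12], and the second opens the proof of [10, lemma 3.1]. Taking $\delta^p/\alpha$ as the scale of the error, and comparing sublinear growth with the $p$th power of the residual, are ideas found in [14]. Our contribution is the direct composition of the two bounds, which makes the intermediate steps of the earlier proofs unnecessary.

Section 2 fixes the assumptions. Section 3 contains the one estimate on which the paper rests. In section 4 we deduce the two theorems of [10] by substitution and give two examples. Section 5 compares the argument with the earlier ones. No result from regularization theory is used in the proofs.

## 2. Assumptions and the structure of nonlinearity

**Assumption 2.1.**

1. *$U$ and $V$ are real Banach spaces, and $\Omega:U\to[0,\infty]$ is convex.*
2. *The element $u^\dagger\in\mathcal D$ solves (1.1), and $\xi\in\partial\Omega(u^\dagger)\subseteq U^*$.*
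3. *For all $\alpha>0$ and $c\geqslant0$, the set $\{u\in\mathcal D:\|F(u)-v\|^p+\alpha\Omega(u)\leqslant c\}$ is bounded.*
4. *$A:U\to V$ is a bounded linear operator with adjoint $A^*:V^*\to U^*$.*

Assumptions 2.1 and 2.4 of [10] imply these conditions with $A=F'(u^\dagger)$, because relatively weakly sequentially compact sets are bounded. They also guarantee that minimizers of (1.3) exist. Our estimates apply to every minimizer.

Errors are measured by the *Bregman distance*

$$D_\xi(u,u^\dagger):=\Omega(u)-\Omega(u^\dagger)-\langle\xi,u-u^\dagger\rangle\geqslant0 .$$

We fix $\delta_{\max}>0$, $\alpha_{\max}>0$ and any $\rho>\alpha_{\max}\Omega(u^\dagger)$; the value of $\rho$ used in [10] is of this kind. For data with $\delta\leqslant\delta_{\max}$ we put

$$\mathcal M:=\{u\in\mathcal D:T_{\alpha_{\max}}(u)\leqslant\rho\}.$$

If $\alpha\leqslant\alpha_{\max}$, then $T_{\alpha_{\max}}(u_\alpha^\delta)\leqslant\frac{\alpha_{\max}}{\alpha}T_\alpha(u^\dagger)\leqslant\alpha_{\max}(\delta^p/\alpha+\Omega(u^\dagger))$. Consequently,

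$$u_\alpha^\delta\in\mathcal M\quad\text{whenever $\alpha$ and $\delta^p/\alpha$ are sufficiently small.} \tag{2.1}$$

The next definition is [10, definition 2.5], restricted to the exponents admitted in the two main theorems of that paper. Throughout, $0^0:=1$.

**Definition 2.2.** *Let $c_1>0$, $c_2\geqslant0$ and $c_1+c_2\leqslant1$. The operator $F$ is of degree $(c_1,c_2)$ if, with one constant $K>0$ for all data under consideration,*

$$\|F(u)-v-A(u-u^\dagger)\|\leqslant K\,\|F(u)-v\|^{c_1}D_\xi(u,u^\dagger)^{c_2} \tag{2.2}$$

*holds for all $u\in\mathcal M$. We then write $\kappa:=c_1/(1-c_2)\in(0,1]$.*

The two theorems differ only in the exponent $0\leqslant\gamma<1$ for which

$$\|u-u^\dagger\|\leqslant L\,D_\xi(u,u^\dagger)^\gamma \tag{2.3}$$

holds on $\mathcal M$ with a constant $L$ independent of the data.

(A) *General case: $\gamma=0$.* Every $u\in\mathcal M$ satisfies $\|F(u)-v\|\leqslant\rho^{1/p}+\delta_{\max}$ and $\alpha_{\max}\Omega(u)\leqslant\rho$. Hence (2.3) follows from item 3 of assumption 2.1.

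(B) *Coercive case: $\gamma=1/q$.* The Bregman distance is called *$q$-coercive*, with $1<q<\infty$ and $\underline c>0$, if $D_\xi(u,u^\dagger)\geqslant\underline c\,\|u-u^\dagger\|^q$ whenever $\Omega(u)<\infty$. This gives (2.3) with $L=\underline c^{-1/q}$.

## 3. An error estimate in terms of the distance function

The *distance function* associated with the source condition $\xi=A^*w$ is

$$d(R):=\min\{\|\xi-A^*w\|:w\in V^*,\ \|w\|\leqslant R\},\qquad R\geqslant0. \tag{3.1}$$

The minimum exists, since a weak\* lower semicontinuous function is minimized over a weak\* compact ball. The function $d$ is non-increasing. Taking convex combinations of source elements shows that it is convex, and hence continuous on $(0,\infty)$.

Because $p>1$ and $c_1>0$, we have $c_1/p+c_2<c_1+c_2\leqslant1$, and therefore

$$\theta:=\max\Big\{\frac1p,\ \frac{c_1}{p}+c_2,\ \gamma\Big\}<1 .$$

**Lemma 3.1.** *Let assumption 2.1 and (1.2) hold, let $\alpha,\delta>0$ and $R\geqslant0$, and set*

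$$\varepsilon:=\frac{\delta^p}{\alpha},\qquad B:=1+2\,\frac{R\delta}{\varepsilon}+2K\,\frac{R\delta^{c_1}}{\varepsilon^{1-c_2}}+L\,\frac{d(R)}{\varepsilon^{1-\gamma}}. \tag{3.2}$$

*If $u\in\mathcal D$ satisfies (2.2), (2.3) and $T_\alpha(u)\leqslant T_\alpha(u^\dagger)$, then*

$$D_\xi(u,u^\dagger)\leqslant B^{\frac1{1-\theta}}\,\varepsilon .$$

**Proof.** Write $h:=u-u^\dagger$, $D:=D_\xi(u,u^\dagger)$ and

$$t:=1+\frac{|\langle\xi,h\rangle|}{\varepsilon}\geqslant1 .$$

Since $\Omega(u)-\Omega(u^\dagger)=D+\langle\xi,h\rangle$, the inequality $T_\alpha(u)\leqslant T_\alpha(u^\dagger)$ gives

$$\|F(u)-v^\delta\|^p+\alpha D\leqslant\delta^p+\alpha|\langle\xi,h\rangle|=t\,\delta^p .$$

Both terms on the left are non-negative, so with (1.2) we get

$$D\leqslant t\,\varepsilon,\qquad\|F(u)-v\|\leqslant2\,t^{1/p}\delta . \tag{3.3}$$

Let $w$ attain the minimum in (3.1). From $\langle\xi,h\rangle=\langle w,Ah\rangle+\langle\xi-A^*w,h\rangle$, together with (2.2) and (2.3), we obtain

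$$\begin{aligned}|\langle\xi,h\rangle|&\leqslant R\,\|Ah\|+d(R)\,\|h\|\\&\leqslant R\,\|F(u)-v\|+KR\,\|F(u)-v\|^{c_1}D^{c_2}+L\,d(R)\,D^\gamma .\end{aligned} \tag{3.4}$$

Inserting (3.3) into (3.4) and dividing by $\varepsilon$ yields

$$t\leqslant1+2\,\frac{R\delta}{\varepsilon}\,t^{\frac1p}+2^{c_1}K\,\frac{R\delta^{c_1}}{\varepsilon^{1-c_2}}\,t^{\frac{c_1}p+c_2}+L\,\frac{d(R)}{\varepsilon^{1-\gamma}}\,t^\gamma\leqslant B\,t^\theta . \tag{3.5}$$

Thus $t\leqslant B^{1/(1-\theta)}$, and the assertion follows from (3.3). □

**Remark 3.2.** Suppose that $F$ is of degree $(c_1,c_2)$ and that $\xi=A^*w$ holds exactly. For $R=\|w\|$ and $\alpha\asymp\delta^{p-\kappa}$ we have $d(R)=0$ and $\varepsilon\asymp\delta^\kappa$, so $B$ stays bounded as $\delta\to0$. By (2.1) and the lemma, $D_\xi(u_\alpha^\delta,u^\dagger)=\mathcal O(\delta^\kappa)$. This is the case $c_1>0$ of [10, theorem 3.3].

## 4. Convergence rates

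We now turn to the situation

$$\xi\in\overline{\mathcal R(A^*)}\setminus\mathcal R(A^*), \tag{4.1}$$

where $\mathcal R(A^*)$ is the range of $A^*$ and the closure is taken in the norm of $U^*$. By (3.1), this means that $d(R)>0$ for all $R$ and that $d(R)\to0$ as $R\to\infty$. Case (A) of the following theorem is [10, theorem 4.3], and case (B) is [10, theorem 4.6].

**Theorem 4.1.** *Let assumption 2.1 and condition (4.1) hold, and let $F$ be of degree $(c_1,c_2)$ in the sense of definition 2.2. Set either*

*(A) $e(R):=d(R)$, or*

*(B) $e(R):=d(R)^{q/(q-1)}$, provided that the Bregman distance is $q$-coercive with $1<q<\infty$.*

*Then the functions*

$$\Phi(R):=\frac{e(R)^{1/\kappa}}{R^{1/c_1}},\qquad\Psi(R):=\frac{e(R)^{(p-\kappa)/\kappa}}{R^{p/c_1}}$$

*are bijections of $(0,\infty)$ onto itself, the equation*

$$\delta=\big(\alpha\,e(\Psi^{-1}(\alpha))\big)^{1/p} \tag{4.2}$$

*has a unique solution $\alpha=\alpha(\delta)$, and for this parameter choice*

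$$D_\xi(u_\alpha^\delta,u^\dagger)=\mathcal O\big(e(\Phi^{-1}(\delta))\big)\qquad\text{as}\quad\delta\to0 . \tag{4.3}$$

**Proof.** In both cases $e=d^{1/(1-\gamma)}$, with $\gamma$ as in section 2. Since $e$ is positive, continuous and non-increasing, $\Phi$ and $\Psi$ decrease continuously and strictly from $\infty$ to $0$. Because $\Phi^p=\Psi e$, the substitution $\alpha=\Psi(R)$ turns (4.2) into $\delta=\Phi(R)$. Its unique solution is therefore given by

$$R=\Phi^{-1}(\delta),\qquad\alpha=\Psi(R),\qquad\varepsilon=\delta^p/\alpha=e(R).$$

As $\delta\to0$ we have $R\to\infty$, $\alpha\to0$ and $\varepsilon\to0$. So for small $\delta$ we have $\varepsilon\leqslant1\leqslant R$, and by (2.1) lemma 3.1 applies to $u_\alpha^\delta$. From $\delta=\varepsilon^{1/\kappa}R^{-1/c_1}$, $\varepsilon=e(R)$ and $\kappa,c_1\leqslant1$ we read off

$$R\delta\leqslant\varepsilon,\qquad R\delta^{c_1}=\varepsilon^{1-c_2},\qquad d(R)=\varepsilon^{1-\gamma}.$$

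Hence $B\leqslant3+2K+L$, and

$$D_\xi(u_\alpha^\delta,u^\dagger)\leqslant(3+2K+L)^{\frac1{1-\theta}}\,e(\Phi^{-1}(\delta)).\qquad\square$$

Combining (4.3) with (2.3) gives the norm rate of [10, corollary 4.7].

**Corollary 4.2.** *In case (B) of theorem 4.1,*

$$\|u_\alpha^\delta-u^\dagger\|=\mathcal O\big(d(\Phi^{-1}(\delta))^{\frac1{q-1}}\big)\qquad\text{as}\quad\delta\to0 .$$

**Remark 4.3.** The proof explains the form of the parameter choice (4.2): it makes the last two quotients in $B$ equal to one. Since only the boundedness of $B$ matters, (4.3) remains true for every $\alpha\asymp\Psi(\Phi^{-1}(\delta))$.

Lemma 3.1 can also be used when only a majorant of $d$ is known. We illustrate this, under the hypotheses of theorem 4.1, with the two types of decay considered in [10].

**Example 4.4** (logarithmic rates)**.** Let $d(R)=\mathcal O((\log R)^{-\mu})$ with $\mu>0$, and let $\alpha=\delta^s$ with $0<s<p$. Put $\varepsilon:=(\log(1/\delta))^{-\mu/(1-\gamma)}$. For small $\delta$, the number $\tilde\delta:=(\alpha\varepsilon)^{1/p}$ lies between $\delta$ and $\delta^{s/p}$, so it is also a valid noise level in (1.2). We apply lemma 3.1 with $\tilde\delta$ in place of $\delta$ and with $R:=\delta^{-sc_1/(2p)}$. The first two quotients in $B$ tend to zero and the third is bounded. Therefore

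$$D_\xi(u_\alpha^\delta,u^\dagger)=\mathcal O\big((\log(1/\delta))^{-\frac{\mu}{1-\gamma}}\big).$$

For $\gamma=0$ and $\gamma=1/q$ these are the rates (4.11) and (4.12) of [10].

**Example 4.5** (Hölder rates)**.** Let $d(R)=\mathcal O(R^{-\mu/(1-\mu)})$ with $0<\mu<1$, and put

$$\nu:=\frac{\mu c_1}{1-\mu c_2-\gamma(1-\mu)},\qquad\alpha:=\delta^{p-\nu},\qquad R:=\delta^{-\nu(1-\gamma)(1-\mu)/\mu}.$$

Then $\varepsilon=\delta^\nu$, $d(R)=\mathcal O(\varepsilon^{1-\gamma})$ and $R\delta^{c_1}=\varepsilon^{1-c_2}$. As in the proof of theorem 4.1, the last identity gives $R\delta\leqslant\varepsilon$ for $\delta\leqslant1$. Hence

$$D_\xi(u_\alpha^\delta,u^\dagger)=\mathcal O(\delta^\nu).$$

For $\gamma=0$ and $\gamma=1/q$ these are the rates (4.14) and (4.15) of [10].

## 5. Conclusions

The present proof shares three things with the earlier ones: the elementary facts about $\mathcal M$ and $d$, the minimizing property, and the estimate (3.4). To get from there to theorem 4.1, the route through variational inequalities takes the following steps.

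1. The product $\|F(u)-v\|^{c_1}D^{c_2}$ is split by Young's inequality, and in case (B) so is $d(R)D^{1/q}$. The total coefficient of $D$ must be kept below one.
2. The two resulting powers of $\|F(u)-v\|$ are merged.
3. The radius $R$ is eliminated to produce a concave index function $\varphi$.
4. A rate theorem for variational inequalities is proved, as in [14].
5. The rate $\varphi(\delta)$ and the parameter $\delta^p/\varphi(\delta)$ are compared with (4.3) and (4.2).

The original proof in [10] replaces steps 3–5 by two further applications of Young's inequality and two balancing steps. Here, one substitution of (3.3) into (3.4) and the evaluation of three quotients take the place of all these steps. The products in (3.4) never have to be separated, because each factor that depends on $u$ is bounded by a power of the same number $t$. For the same reason, $c_2=0$ and $c_2>0$ need no separate treatment, and neither do cases (A) and (B).

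Inequality (3.5) also shows the limitation of the method pointed out in [10]. In the excluded case $c_1=0$, $c_2=1$, the nonlinearity term in (3.5) becomes $KR\,t$. It is no longer sublinear and can be absorbed only if $KR<1$. This is the classical smallness condition of [4], and it is incompatible with $R\to\infty$. Like [10], we obtain no rate under (4.1) in that case.
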